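# ON THE MOREAU–ROCKAFELLAR FORMULA WITHOUT EXACTNESS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst and Théra proved that a proper convex lower semi-continuous function on a Banach space is continuous at a point of its domain if and only if the formula for the conjugate of the sum holds, with an exact infimal convolution, for every partner finite at that point. We characterize the functions which have this property when exactness is not required. Such a function may have no point of continuity and yet fail to be weakly inf-locally compact. We prove that this occurs if and only if the space is non-reflexive and weakly $\mathcal K$-analytic. Thus it occurs in $c_0$, $L^1[0,1]$ and $C[0,1]$, but not in $L^\infty[0,1]$.

*2020 Mathematics Subject Classification.* 46N10, 90C46, 49N15, 46B26.

*Key words and phrases.* Fenchel duality, zero duality gap, qualification condition, bidual space, weakly $\mathcal K$-analytic space.

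## 1. Introduction and notation

In what follows $X$ is a real Banach space, regarded as a subspace of its bidual $X^{**}$. We write $\langle z,f\rangle$ for the value of $z\in X^{**}$ at $f\in X^*$, $\mathbb B_X$ for the closed unit ball of $X$, and $\mathbb N=\{1,2,\dots\}$. Interiors refer to the norm topology. As usual, $\Gamma_0(X)$ is the class of proper convex lower semi-continuous functions $\Phi:X\to\mathbb R\cup\{+\infty\}$, $\operatorname{Dom}\Phi$ is the set where $\Phi$ is finite, and $\iota_C$ is the indicator function of a set $C$. Continuity at a point is understood to include finiteness at that point.

The conjugate of $\Phi$ is $\Phi^*(f)=\sup_{x\in X}(\langle x,f\rangle-\Phi(x))$. The conjugate of $\Phi^*$, defined on the whole of $X^{**}$, is denoted by $\Phi^{**}$. Our subject is the Moreau–Rockafellar formula

$$
(\Phi+\Psi)^*(f)=\Phi^*\square\Psi^*(f):=\inf_{g\in X^*}\big(\Phi^*(g)+\Psi^*(f-g)\big)\qquad\forall f\in X^*. \tag{1}
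$$

It says that the problem of minimizing $\Phi+\Psi-f$ has the same value as its Fenchel dual. Exactness, that is attainment of the infimum in (1), says in addition that the dual problem has a solution.

Two kinds of hypotheses classically lead to (1). The first is interiority. The formula holds, and is exact, when one function is continuous at a point where the other is finite [9]. More generally, it does so under Robinson's condition (see [12], and also [1, 13])

$$
0\in\operatorname{int}(\operatorname{Dom}\Phi-\operatorname{Dom}\Psi). \tag{2}
$$

The second is weak compactness, or weak local compactness combined with a condition on recession directions, in the line of Dieudonné [4] (see also [10]). Given a finite family $F$ of elements of $X^*$, put

$$
\Phi_F(x)=\Phi(x)+\sum_{f\in F}|\langle x,f\rangle| .
$$

We call $\Phi$ *weakly inf-locally compact* if, for some $F$, all the sub-level sets of $\Phi_F$ are weakly compact.

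For a given pair of functions, necessary and sufficient conditions for (1) are known. Borwein, Burachik and Yao [2, Theorem 3.2] express them by means of $\varepsilon$-subdifferentials, and related criteria in the bidual are studied in [3]. These conditions involve both functions at once.

Ernst and Théra [5] asked instead what must be required of one function when nothing is known about the other, except that it is finite at a given point $\bar x\in\operatorname{Dom}\Phi$. They proved that (1) holds *and is exact* for all such $\Psi$ if and only if $\Phi$ is continuous at $\bar x$. Exactness cannot be omitted from their theorem: for $\Phi=\iota_{\{\bar x\}}$, formula (1) reduces to the identity $\Psi^{**}(\bar x)=\Psi(\bar x)$.

Let us therefore say that $\Phi\in\Gamma_0(X)$ is **gap-free at** $\bar x\in\operatorname{Dom}\Phi$ if (1) holds for every $\Psi\in\Gamma_0(X)$ finite at $\bar x$. The purpose of this note is to answer the following question.

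*Which functions are gap-free? In particular, must a gap-free function either have a point of continuity or be weakly inf-locally compact?*

Theorem 1 (Section 2) characterizes the gap-free functions on an arbitrary Banach space by three conditions bearing on $\Phi$ and $\bar x$ alone. Apart from [5], the closest result known to us is due to Ernst and Volle [6]. For convex programs in Euclidean spaces, they describe the objective functions, and the feasible sets, for which the Lagrangian duality gap always vanishes. Our first condition concerns half-lines and is of the same nature as theirs. The other two are automatically satisfied in finite dimension.

The main result, Theorem 2 (Section 3), shows that the answer to the second half of the question depends on the space. It is negative precisely when $X$ is non-reflexive and weakly $\mathcal K$-analytic. In every such space there is a bounded closed convex set, with empty interior and not weakly compact, whose indicator function is gap-free at every point of the set.

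These sets have weak\* closures with non-empty interior in $X^{**}$. Closed convex sets which acquire an interior in the bidual are familiar from the theory of Haar null sets (see Matoušková and Stegall [8] and Ravasini [11]). Here we need much more, namely control of every point which the weak\* closure adds to the set.

## 2. Gap-free functions and the bidual space

We use freely the following standard facts about $\Phi\in\Gamma_0(X)$ (see [17]). The interior of $\operatorname{Dom}\Phi$ coincides with its core and with the set of points of continuity of $\Phi$. The function $\Phi^{**}$ extends $\Phi$, and its epigraph is the weak\* closure of the epigraph of $\Phi$. Set

$$
A_n(\Phi)=\{x\in X:\|x\|\le n,\ \Phi(x)\le n\},\qquad \Omega(\Phi)=\operatorname{int}\operatorname{Dom}\Phi^{**},
$$

and let $K_n(\Phi)$ be the weak\* closure of $A_n(\Phi)$ in $X^{**}$. We omit $\Phi$ from this notation when no confusion can arise. Finally, let

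$$
N(\bar x)=\{f\in X^*:\langle x-\bar x,f\rangle\le0\quad\forall x\in\operatorname{Dom}\Phi\}.
$$

The first lemma collects some elementary tools. Part (b) is the usual series argument behind (2).

**Lemma 1.** *Let $\Phi,\Psi\in\Gamma_0(X)$.*

(a) *If $\|z\|<n$ and $\Phi^{**}(z)<n$, then $z\in K_n$. Consequently $\operatorname{Dom}\Phi^{**}=\bigcup_nK_n$ and $\Omega=\bigcup_n\operatorname{int}K_n$.*

(b) *If $w\in\Omega(\Phi)$, $z\in\operatorname{Dom}\Psi^{**}$ and $w-z\in X$, then $w-z$ is an interior point, in $X$, of $A_n(\Phi)-A_n(\Psi)$ for some $n$.*

(c) *If $v_1,\dots,v_m\in\operatorname{Dom}\Phi^{**}$ and $\frac1m\sum_iv_i\notin\Omega$, then for every $n$ there is $f\in X^*$ of norm one such that*

$$
\langle x-v_i,f\rangle\le 1/n\qquad\forall x\in K_n,\ \ i=1,\dots,m.
$$

*Proof of Lemma 1:* (a) Let $V$ be a convex weak\*-open neighborhood of $z$. Then $z$ lies in the weak\* closure of the convex set $\{x\in V\cap X:\Phi(x)\le n\}$. If this set missed $n\mathbb B_X$, some functional of norm one would be at least $n$ on it, and we would have $\|z\|\ge n$. Hence $V$ meets $A_n$, and so $z\in K_n$. The two equalities follow, since $\Phi^{**}\le n$ on $K_n$ and $\Phi^{**}$ is continuous on $\Omega$.

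(b) Choose $n$ and $\delta>0$ with $w+\delta\mathbb B_{X^{**}}\subset K_n(\Phi)$ and $z\in K_n(\Psi)$. Put $D=A_n(\Phi)-A_n(\Psi)-(w-z)$. The ball $\delta\mathbb B_X$ lies in the weak closure of the convex set $D$, hence in its norm closure. Given $u_1\in\delta\mathbb B_X$, we can thus choose successively $d_j\in D$ such that $u_{j+1}=2(u_j-d_j)\in\delta\mathbb B_X$. Then $u_1/2=\sum_j2^{-j}d_j$. This point belongs to $D$, because $A_n(\Phi)$ and $A_n(\Psi)$ are bounded, convex and complete.

(c) Take $k\ge n$ such that $K_k$ contains all the $v_i$. Their barycenter $v$ is not interior to $K_k$, so some point outside $K_k$ lies within $1/(mn)$ of $v$. Separating this point from the weak\*-compact convex set $K_k$, we obtain $f\in X^*$ of norm one with

$$
s:=\sup_{x\in K_k}\langle x,f\rangle\le\langle v,f\rangle+\frac1{mn}.
$$

The numbers $s-\langle v_i,f\rangle$ are non-negative and their sum is at most $1/n$. $\square$

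By (a), the inclusion $\operatorname{Dom}\Phi^{**}\subset X$ means that every $A_n$ is weakly compact. Each $A_n$ lies in a sub-level set of $\Phi_F$, and each bounded sub-level set of $\Phi_F$ lies in some $A_n$. Therefore

$$
\Phi\text{ is weakly inf-locally compact}\iff
\begin{cases}\operatorname{Dom}\Phi^{**}\subset X,\text{ and}\\ \text{some }\Phi_F\text{ has bounded sub-level sets.}\end{cases} \tag{3}
$$

All the partners $\Psi$ that we need come from the next construction.

**Lemma 2.** *Let $\Phi$ be gap-free at $0$. Let $(x_n)$ and $(y_n)$ be sequences in $X$ with $\|x_n-y_n\|\to0$, and put $T=\overline{\operatorname{co}}\,\{0,y_1,y_2,\dots\}$. Suppose that $\sup_n\Phi(x_n)<+\infty$, that $\inf_T\Phi>-\infty$, and that*

$$
\bigcap_{N\in\mathbb N}\overline{\operatorname{co}}\,\{x_n:n\ge N\}=\emptyset. \tag{4}
$$

*Then $\mathbb R_+(\operatorname{Dom}\Phi-T)=X$.*

*Proof of Lemma 2:* Since $\|x_n-y_n\|\to0$, the sequence $(y_n)$ also satisfies (4). Assume that some $u\in X$ is not in $\mathbb R_+(\operatorname{Dom}\Phi-T)$. Let $P\subset T\times[0,1]^2$ be the closed convex hull of the origin and of the points $(y_n,1/n,1)$. For $\mu>0$ define

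$$
\Psi(x)=\inf\{-\mu\lambda:\ (x-tu,t,\lambda)\in P,\ \ t,\lambda\in[0,1]\}.
$$

This function is convex, and it is lower semi-continuous because $(t,\lambda)$ ranges over a compact set. Moreover, $\Psi\ge-\mu$, $\Psi(0)\le0$ and $\Psi(y_n+u/n)=-\mu$.

Let $x\in\operatorname{Dom}\Phi$ and $(x-tu,t,\lambda)\in P$. Then $tu\in\operatorname{Dom}\Phi-T$, so $t=0$ and $x\in T$. Write

$$
(x,0,\lambda)=\lim_j\sum_n\lambda_{jn}\,(y_n,1/n,1),
$$

with finite sums and $\lambda_{jn}\ge0$. The second coordinate shows that $\lim_j\lambda_{jn}=0$ for each $n$, so the terms with $n<N$ may be dropped. If $\lambda$ were positive, $x/\lambda$ would belong to $\overline{\operatorname{co}}\,\{y_n:n\ge N\}$ for every $N$. Hence $\lambda=0$. We have shown that

$$
(\Phi+\Psi)^*(0)\le-\inf_T\Phi .
$$

On the other hand, for every $g\in X^*$ and every $n$,

$$
\Phi^*(g)+\Psi^*(-g)\ge\langle x_n-y_n-u/n,\,g\rangle-\Phi(x_n)+\mu .
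$$

Thus $\Phi^*\square\Psi^*(0)\ge\mu-\sup_n\Phi(x_n)$. For large $\mu$ this contradicts (1). $\square$

A function is gap-free at each of its points of continuity. The remaining points are covered by the following theorem.

**Theorem 1.** *Let $X$ be a Banach space, and let $\Phi\in\Gamma_0(X)$ be finite but not continuous at $\bar x$. Then $\Phi$ is gap-free at $\bar x$ if and only if the following three conditions hold.*

**(A)** *If $d\in X\setminus\{0\}$, $\gamma\in\mathbb R$, and $t\mapsto\Phi(\bar x+td)-\gamma t$ is bounded on $\mathbb R_+$, then $\bar x+d\in\operatorname{int}\operatorname{Dom}\Phi$.*

**(B)** *For some finite family $F$ in $X^*$, all the sub-level sets of $\Phi_F$ are bounded.*

**(C)** *Every $z\in\operatorname{Dom}\Phi^{**}\setminus X$ satisfies*

$$
\langle z-\bar x,f\rangle<0\qquad\forall f\in N(\bar x)\setminus\{0\}, \tag{C1}
$$

$$
(X+\mathbb R_+z)\cap\Omega(\Phi)\ne\emptyset. \tag{C2}
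$$

*Proof of Theorem 1:* Translating the variable, or adding a continuous affine function to $\Phi$, affects none of the properties involved. We may therefore assume that $\bar x=0$ and $\Phi\ge0$.

*Sufficiency.* Assume (A), (B) and (C), and suppose that (1) fails for some $\Psi\in\Gamma_0(X)$ finite at $0$. Then (2) fails as well. We first prove that

$$
\operatorname{Dom}\Phi^{**}\cap\operatorname{Dom}\Psi^{**}\subset X. \tag{5}
$$

Suppose that $z\notin X$ belongs to both domains. By (C2), $x+tz\in\Omega(\Phi)$ for some $x\in X$ and $t\ge0$. As $0\in\operatorname{Dom}\Phi$, we can multiply this point by a small positive number and assume $t\le1$. Then $tz\in\operatorname{Dom}\Psi^{**}$, and Lemma 1(b) shows that $\operatorname{Dom}\Phi-\operatorname{Dom}\Psi$ has interior points.

The origin is not one of them, so some $f\ne0$ is non-positive on this set. Both domains contain $0$. Hence $f\in N(0)$ and $f\ge0$ on $\operatorname{Dom}\Psi$. The latter gives $\langle z,f\rangle\ge0$, contrary to (C1). This proves (5).

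The inequality $\le$ in (1) always holds. After adding a linear functional to $\Psi$, we thus have a real $\alpha$ with

$$
-\Phi^*\square\Psi^*(0)<\alpha<p:=\inf(\Phi+\Psi).
$$

The convex set $\{(x-y,t):\Phi(x)+\Psi(y)\le t\}$ meets each of the open sets $\{(u,t):\|u\|<1/n,\ t<\alpha\}$. Otherwise the two could be separated, by a hyperplane which is not vertical since the first set meets $\{0\}\times\mathbb R$. This would give $g\in X^*$ with $\Phi(x)+\Psi(y)\ge\alpha+\langle x-y,g\rangle$ for all $x,y$, that is $\Phi^*(g)+\Psi^*(-g)\le-\alpha$. So there are sequences such that

$$
\|x_n-y_n\|\to0,\qquad\Phi(x_n)+\Psi(y_n)\le\alpha. \tag{6}
$$

Suppose that $(x_n)$ has a bounded subsequence. Along it $\Phi(x_n)$ and $\Psi(y_n)$ are bounded, so by (5) its weak\* cluster points lie in $X$. For such a point $z$, weak lower semi-continuity and (6) give $\Phi(z)+\Psi(z)\le\alpha<p$, which is absurd. Hence $\|x_n\|\to\infty$.

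Since $\Psi$ has a continuous affine minorant, $0\le\Phi(x_n)\le\alpha-\Psi(y_n)=O(\|x_n\|)$. Pass to a subnet along which $x_n/\|x_n\|$ converges weak\* to some $d\in X^{**}$ and $\Phi(x_n)/\|x_n\|\to\gamma\in\mathbb R$. Fix $t>0$ and put $\lambda_n=t/\|x_n\|$. Convexity and (6) yield

$$
\limsup\Phi(\lambda_nx_n)\le\Phi(0)+\gamma t,\qquad\limsup\Psi(\lambda_ny_n)\le\Psi(0)-\gamma t. \tag{7}
$$

Both $\lambda_nx_n$ and $\lambda_ny_n$ converge weak\* to $td$. By (5) it follows that $d\in X$, and that

$$
\Phi(td)\le\Phi(0)+\gamma t,\qquad\Psi(td)\le\Psi(0)-\gamma t .
$$

As $\Phi+\Psi\ge p$, we obtain

$$
p-\Psi(0)\le\Phi(td)-\gamma t\le\Phi(0)\qquad\forall t\ge0. \tag{8}
$$

If $d\ne0$, then (A) gives $d\in\operatorname{int}\operatorname{Dom}\Phi$. Since $d\in\operatorname{Dom}\Psi$, condition (2) holds, a contradiction.

If $d=0$, then (8) forces $\gamma=0$. For every $F$ and every $t>0$, relation (7) now gives $\limsup\Phi_F(\lambda_nx_n)\le\Phi(0)$, while $\|\lambda_nx_n\|=t$. This contradicts (B).

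*Necessity of* (A). Let $\Phi$ be gap-free at $0$, and let $d,\gamma$ be as in (A). Choose $g\in X^*$ with $\langle d,g\rangle=\gamma$. Lemma 2, applied to $\Phi-g$ and $x_n=y_n=nd$, shows that each $u\in X$ has the form $\lambda(x-sd)$ with $x\in\operatorname{Dom}\Phi$ and $\lambda,s\ge0$. For small $\varepsilon>0$, the point

$$
d+\varepsilon u=\varepsilon\lambda x+(1-\varepsilon\lambda s)d
$$

is a convex combination of $x$ and of a point of $\mathbb R_+d\subset\operatorname{Dom}\Phi$. Thus $d$ lies in the core of $\operatorname{Dom}\Phi$, that is in its interior.

*Necessity of* (B) *and* (C). We treat these together. Let $z$ be either a point of $\operatorname{Dom}\Phi^{**}\setminus X$ or, in case (B) fails, the origin. We shall prove that $z$ satisfies (C1) and (C2). For $z=0$ these conditions imply $N(0)=\{0\}$ and $\operatorname{int}\operatorname{Dom}\Phi\neq\emptyset$, hence the continuity of $\Phi$ at $0$. This is excluded, so (B) will follow as well.

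Suppose that at each stage $n$ we are given a finite set $F_n\subset X^*$, which may depend on $x_1,\dots,x_{n-1}$. We claim that one can choose $x_n\in X$ with

$$
|\langle x_n-z,f\rangle|\le1/n\qquad\forall f\in F_n, \tag{9}
$$

in such a way that $\sup_n\Phi(x_n)<+\infty$ and some subsequence of $(x_n)$ satisfies (4).

If $z\notin X$, we use the classical triangular construction of James. Fix $m$ with $z\in K_m$, and $0<\theta<\operatorname{dist}(z,X)$. For a finite-dimensional subspace $L\subset X$, the norm of the restriction of $z$ to $L^\perp$ is $\operatorname{dist}(z,L)>\theta$. So there is $h_n\in\mathbb B_{X^*}$ vanishing at $x_1,\dots,x_{n-1}$ with $\langle z,h_n\rangle>\theta$. Choose $x_n\in A_m$ satisfying (9) and $\langle x_n,h_k\rangle>\theta$ for $k\le n$. A point $x$ of the intersection in (4) would satisfy $\langle x,h_k\rangle\ge\theta$ for all $k$. This is impossible, since $h_k\to0$ pointwise on the closed span of the $x_n$.

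If $z=0$ and (B) fails, some set $\{\Phi_{F_n}\le r_n\}$ is unbounded. Take $\xi$ in it with norm so large that $\lambda=n/\|\xi\|$ satisfies $\lambda\le1$ and $\lambda r_n\le1/n$. As $\Phi\ge0$, the point $x_n=\lambda\xi$ satisfies (9) and $\Phi(x_n)\le\Phi(0)+1$. Since $\|x_n\|=n$, the Banach–Steinhaus theorem provides a functional tending to $+\infty$ along a subsequence. This subsequence satisfies (4), and the claim is proved.

For a sequence chosen in this way, Lemma 2 applied to the subsequence gives

$$
\mathbb R_+\big(\operatorname{Dom}\Phi-\overline{\operatorname{co}}\,\{0,y_1,y_2,\dots\}\big)=X\qquad\text{whenever }\|x_n-y_n\|\to0. \tag{10}
$$

Suppose that (C1) fails for some $f\in N(0)\setminus\{0\}$. As $z$ lies in the weak\* closure of $\operatorname{Dom}\Phi$, we have $\langle z,f\rangle=0$. Take $F_n=\{f\}$, pick $e\in X$ with $\langle e,f\rangle=1$, and put $y_n=x_n-\langle x_n,f\rangle e$. Then $\|x_n-y_n\|\to0$ and $f$ is non-positive on the cone in (10), a contradiction.

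Suppose that (C2) fails. At stage $n$, apply Lemma 1(c) to the points $0,z,x_1,\dots,x_{n-1}$, whose barycenter lies in $X+\mathbb R_+z$. Call $f_n$ the resulting functional, and take $F_n=\{f_1,\dots,f_n\}$. The choice of $f_k$, together with (9) for $n\ge k$, gives

$$
\langle x-y,f_k\rangle\le2/k\qquad\forall x\in A_k,\ \ y\in\overline{\operatorname{co}}\,\{0,x_1,x_2,\dots\}.
$$

By (10) with $y_n=x_n$, we get $\sup_k\langle u,kf_k\rangle<+\infty$ for every $u\in X$. Since $\|kf_k\|=k$, this contradicts the Banach–Steinhaus theorem. $\square$

In a reflexive space (C) is void, and in finite dimension only (A) remains. For instance, the indicator function of the half-line $\mathbb R_+\times\{0\}\subset\mathbb R^2$ is nowhere gap-free. The function equal to $-\sqrt s$ at the points $(s,0)$ of this half-line, and to $+\infty$ elsewhere, is gap-free throughout its domain.

Condition (B) excludes the cube $\{x\in\ell_2:\sup_n|x_n|\le1\}$ of [5, Example 1]. Indeed, any finite family of functionals is bounded on the partial sums of a sufficiently sparse subsequence of the unit vectors.

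The next example shows that (C) may hold, without being void, for a function with no point of continuity.

**Example 1.** For $z\in\ell_\infty$ with non-negative coordinates and $\|z\|<1$, set

$$
H(z)=\frac1{1-\|z\|}+\sup_{n\le m}\frac{z_m^2}{z_n},
$$

where $0/0=0$ and $s/0=+\infty$ for $s>0$. Put $H=+\infty$ elsewhere, and let $\Phi$ be the restriction of $H$ to $c_0$. The function $H$ is convex and weak\* lower semi-continuous, and it does not increase when a tail of $z$ is replaced by zeros. Hence $\Phi^{**}=H$, and

$$
\operatorname{Dom}\Phi^{**}\setminus c_0=\{z\in\ell_\infty:\|z\|<1,\ \inf_nz_n>0\}.
$$

This set is open, so (C) holds at every $\bar x\in\operatorname{Dom}\Phi$. Conditions (A) and (B) hold because the domain is bounded. Thus $\Phi$ is gap-free throughout its domain. Yet this domain lies in the positive cone of $c_0$, which has empty interior, and by (3) the function $\Phi$ is not weakly inf-locally compact.

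## 3. The main result

We now determine the spaces in which the phenomenon of Example 1 can occur.

A Hausdorff space is *$\mathcal K$-analytic* if it is the union of the values of an upper semi-continuous compact-valued map defined on $\mathbb N^{\mathbb N}$. Every continuous Hausdorff image of a $K_{\sigma\delta}$ subset of a compact Hausdorff space is $\mathcal K$-analytic [14]. A Banach space is *weakly $\mathcal K$-analytic* if it is $\mathcal K$-analytic in its weak topology. This class, studied by Talagrand [15], contains all weakly compactly generated spaces, in particular the separable ones. Its members are weakly Lindelöf, so it contains neither $\ell_\infty$ nor $L^\infty[0,1]$.

We need two known properties of a weakly $\mathcal K$-analytic space $X$.

**(K1)** Every point in the weak\* closure of a subset of $\mathbb B_{X^*}$ is the weak\* limit of a sequence from that subset. Indeed, $\mathbb B_{X^*}$ is a Corson compact in the weak\* topology (see [7, Chapter 7] and [15]).

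**(K2)** The space $X$ has an equivalent locally uniformly rotund norm [16]. For such a norm, given $\bar x\in X$ and $\delta>0$, there is $\varepsilon>0$ such that

$$
\Big\|\frac{\bar x+x}2\Big\|^2\le\frac{\|\bar x\|^2+\|x\|^2}2-\varepsilon\qquad\text{whenever }\|x-\bar x\|\ge\delta .
$$

The following lemma puts $\mathcal K$-analyticity into a convex form. Let $S$ be the set of non-increasing sequences in $[0,1]$, with the product topology, and give $\mathbb B_{X^{**}}$ the weak\* topology.

**Lemma 3.** *Let $X$ be weakly $\mathcal K$-analytic. There is a compact convex set $M\subset\mathbb B_{X^{**}}\times S$ such that, for $z\in\mathbb B_{X^{**}}$,*

$$
z\in X\iff(z,\eta)\in M\text{ for some sequence }\eta\text{ tending to }0 .
$$

*Proof of Lemma 3:* Let $\Theta$ be a map on $\mathbb N^{\mathbb N}$, compact-valued and upper semi-continuous for the weak topology, whose values cover $X$. For each $x\in\mathbb B_X$ choose $\sigma_x$ with $x\in\Theta(\sigma_x)$, and put

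$$
\eta^x_k=\sum_{m:\ \sigma_x(m)\ge k}2^{-m}.
$$

Then $\eta^x\in S$ and $\eta^x_k\to0$. Let $M$ be the closed convex hull of the pairs $(x,\eta^x)$. Only the implication from right to left needs proof.

Let $(z,\eta)\in M$ with $\eta_k\to0$, and let $\varepsilon>0$. Choose $\tau\in\mathbb N^{\mathbb N}$ with $\eta_{\tau(m)}\le\varepsilon4^{-m}$ for all $m$. The set $\{\sigma:\sigma\le\tau\}$ is compact, so

$$
W=\{0\}\cup\bigcup_{\sigma\le\tau}\Theta(\sigma)
$$

is weakly compact. Fix $f\in X^*$ of norm one, and let $s=\sup_Wf\ge0$.

There is $n$ such that $f<s+\varepsilon$ on $\Theta(\sigma)$ whenever $\sigma(m)\le\tau(m)$ for all $m\le n$. Otherwise, counterexamples for $n=1,2,\dots$ would have a subsequence converging to some $\sigma\le\tau$, contrary to upper semi-continuity at $\sigma$. It follows that

$$
\langle x,f\rangle\le s+\varepsilon+\sum_{m\le n}2^m\eta^x_{\tau(m)}\qquad\forall x\in\mathbb B_X, \tag{11}
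$$

because the last sum is at least $1$ as soon as $\sigma_x(m)>\tau(m)$ for some $m\le n$.

Both sides of (11) are affine and continuous in the pair $(x,\eta^x)$, so the inequality extends to $M$. Hence $\langle z,f\rangle\le\sup_Wf+2\varepsilon$ for every $f$ of norm one. By Krein's theorem $\overline{\operatorname{co}}\,W$ is weakly compact, and separation gives $z\in\overline{\operatorname{co}}\,W+2\varepsilon\mathbb B_{X^{**}}$. As $\varepsilon$ is arbitrary, $z\in X$. $\square$

**Theorem 2.** *For a Banach space $X$, the following statements are equivalent:*

i) *$X$ is non-reflexive and weakly $\mathcal K$-analytic;*

ii) *there is $\Phi\in\Gamma_0(X)$ which is gap-free at some point, has no point of continuity, and is not weakly inf-locally compact;*

iii) *there is a bounded closed convex set $C\subset X$, with empty interior and not weakly compact, such that*

$$
(\iota_C+\Psi)^*=\iota_C^*\,\square\,\Psi^*
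$$

*for every $\Psi\in\Gamma_0(X)$ whose domain meets $C$.*

*Proof of Theorem 2:* (iii) $\Rightarrow$ (ii) Take $\Phi=\iota_C$.

(ii) $\Rightarrow$ (i) We may assume that $\Phi$ is gap-free at $0$, so that (B) and (C) hold with $\bar x=0$. By (3), some $A_m$ is not weakly compact. In particular, $X$ is not reflexive.

Enlarging $m$, we may assume that $0\in A_m$. By Eberlein's theorem, $A_m$ contains a sequence $(c_j)$ with no weak cluster point, and we can take $c_1=0$. Let $z_0\in K_m\setminus X$ be a weak\* cluster point of $(c_j)$, and put $x_0=\sum_j2^{-j}c_j\in A_m$. As $\operatorname{Dom}\Phi$ has empty interior, $x_0\notin\Omega$. Lemma 1(c), applied to the single point $x_0$, gives functionals $f_k$ of norm one with

$$
\langle x-x_0,f_k\rangle\le1/k\qquad\forall x\in K_k. \tag{12}
$$

Let $f$ be a weak\* cluster point of $(f_k)$. By (12), $f$ attains its maximum over $\operatorname{Dom}\Phi$ at $x_0$. The definition of $x_0$ then forces $\langle c_j,f\rangle=\langle x_0,f\rangle$ for all $j$, and this common value is $0$ since $c_1=0$. Thus $f\in N(0)$ and $\langle z_0,f\rangle=0$, so $f=0$ by (C1). Consequently, $f_k\to0$ in the weak\* topology.

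Now take any $z\in\operatorname{Dom}\Phi^{**}\setminus X$. By (C2) and Lemma 1(a), there are $x\in X$, $t\ge0$ and $\delta>0$ such that $x+tz+\delta\mathbb B_{X^{**}}\subset K_k$ for all large $k$. For these $k$, relation (12) gives

$$
t\langle z,f_k\rangle+\delta\le\frac1k+\langle x_0-x,f_k\rangle .
$$

The right-hand side tends to $0$, so $\langle z,f_k\rangle$ does not. Therefore, for every $n$,

$$
A_n=K_n\cap X=\bigcap_{j}\bigcup_{l}\big\{z\in K_n:\ |\langle z,f_k\rangle|\le1/j\ \ \forall k\ge l\big\},
$$

and $A_n$ is a $K_{\sigma\delta}$ subset of the weak\*-compact set $K_n$.

Finally, $\Omega$ is non-empty by (C2) applied to $z_0$. Lemma 1(b), with $\Psi=\Phi$ and $w=z\in\Omega$, shows that $A_n-A_n$ is a neighborhood of $0$ for some $n$. So $X$, with its weak topology, is the image of $\mathbb N\times A_n\times A_n$ under the continuous map $(j,a,b)\mapsto j(a-b)$. This product is a $K_{\sigma\delta}$ subset of the compact space $(\mathbb N\cup\{\infty\})\times K_n\times K_n$. Hence $X$ is weakly $\mathcal K$-analytic.

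(i) $\Rightarrow$ (iii) Statement (iii) is unaffected by an equivalent renorming, so by (K2) we may assume that the norm is locally uniformly rotund. Let $M$ be given by Lemma 3.

Choose $z_0\in X^{**}\setminus X$ with $\|z_0\|<1$, and $0<\theta<\operatorname{dist}(z_0,X)$. As seen in the proof of Theorem 1, the set $\{g\in\mathbb B_{X^*}:\langle z_0,g\rangle>\theta\}$ meets the annihilator of every finite subset of $X$. By (K1), it contains a weak\*-null sequence $(g_k)$. The set

$$
G=\{z\in X^{**}:\|z\|<1,\ \inf_k\langle z,g_k\rangle>0\}
$$

is open, contains $z_0$, and is disjoint from $X$.

Consider the pairs $(z,t)\in X^{**}\times\mathbb R_+$ for which there is $\eta$ such that

$$
(z,\eta)\in M,\qquad\langle z,g_k\rangle\ge0\quad\text{and}\quad\eta_k^2\le t\,\langle z,g_k\rangle\qquad\forall k. \tag{13}
$$

The cone $\{(r,s,t)\in\mathbb R^3:s,t\ge0,\ r^2\le st\}$ is closed and convex, and $\eta$ ranges over a compact set. Hence these pairs form the epigraph of a convex weak\* lower semi-continuous function $h\ge0$. Put

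$$
H(z)=h(z)+\|z\|^2+\frac1{1-\|z\|}\quad\text{if }\|z\|<1,\qquad H(z)=+\infty\quad\text{otherwise},
$$

and let $\Phi$ be the restriction of $H$ to $X$. We claim that $\Phi\in\Gamma_0(X)$ and that

$$
\operatorname{Dom}\Phi^{**}\setminus X=G. \tag{14}
$$

Let $z\in G$. Choose $\rho$ and $a$ with $\|z\|<\rho<1$ and $0<a<\inf_k\langle z,g_k\rangle$; note that $a<1$. Put $q=4/(4+a)$, so that $1-q=aq/4$. Let $V$ be a weak\*-closed convex neighborhood of $z$ in the weak\* topology.

Starting from $k_0=0$, we make the following choices for $i=0,1,\dots$ By Goldstine's theorem, pick $y_i\in V\cap\rho\mathbb B_X$ with

$$
\langle y_i,g_k\rangle\ge a\qquad\text{for }1\le k\le k_i .
$$

By Lemma 3, pick a null sequence $\eta^i$ with $(y_i,\eta^i)\in M$. Then pick an integer $k_{i+1}>k_i$ with

$$
|\langle y_l,g_k\rangle|+\eta^l_k\le\frac a4\,q^{i+2}\qquad\text{for }l\le i,\ \ k>k_{i+1}.
$$

The pair $(y,\eta)=\sum_{l\ge0}(1-q)q^l\,(y_l,\eta^l)$ belongs to $M$, and $y\in V\cap\rho\mathbb B_X$. Given $k$, let $i$ be such that $k_i<k\le k_{i+1}$. Splitting the series into the terms $l>i$, $l=i$ and $l<i$, we obtain

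$$
\langle y,g_k\rangle\ge aq^{i+1}-(1-q)q^i-\frac a4q^{i+1}=\frac a2q^{i+1},\qquad
\eta_k\le q^i+\frac a4q^{i+1}\le2q^i .
$$

Since $\eta_k^2\le\eta_k$, the point $y$ satisfies (13) with $t=4/(aq)$. Hence

$$
\Phi(y)\le\frac4{aq}+1+\frac1{1-\rho}.
$$

This bound does not depend on $V$. Thus $\Phi$ is proper, and $\Phi^{**}(z)<+\infty$.

Conversely, let $z\in\operatorname{Dom}\Phi^{**}\setminus X$. Since $H$ is weak\* lower semi-continuous, $H\le\Phi^{**}$. So $\|z\|<1$, and (13) holds for some $t$ and $\eta$. By Lemma 3, the non-increasing sequence $\eta$ has a positive limit. Now (13) gives $\inf_k\langle z,g_k\rangle>0$, and (14) is proved.

Choose $n$ with $z_0\in K_n(\Phi)$, and let $C=A_n(\Phi)$. This set is bounded, closed and convex. It is not weakly compact, since $z_0\notin X$. Every $g_k$ is non-negative on $C$. If $C$ contained a ball $x+\delta\mathbb B_X$, we would have $\langle x,g_k\rangle\ge\delta\theta$ for all $k$, although $(g_k)$ is weak\*-null. So $C$ has empty interior.

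It remains to check the conditions of Theorem 1 for $\iota_C$ at an arbitrary $\bar x\in C$. Conditions (A) and (B) hold because $C$ is bounded. The domain of $\iota_C^{**}$ is $K_n=K_n(\Phi)$. Let $z\in K_n\setminus X$, and put $w=(\bar x+z)/2$. By (14) we have $z\in G$. As $\|\bar x\|<1$ and $\langle\bar x,g_k\rangle\ge0$ for all $k$, also $w\in G$. In particular, $\Phi^{**}$ is continuous at $w$.

Take a net $(x_i)$ in $C$ converging weak\* to $z$. Eventually $\|x_i-\bar x\|\ge\|z-\bar x\|/2>0$. Since $\Phi-\|\cdot\|^2$ is convex, (K2) provides $\varepsilon>0$ such that eventually

$$
\Phi\Big(\frac{\bar x+x_i}2\Big)\le\frac{\Phi(\bar x)+\Phi(x_i)}2-\varepsilon\le n-\varepsilon .
$$

Hence $\Phi^{**}(w)<n$. Continuity at $w$ and Lemma 1(a) now give $w\in\operatorname{int}K_n=\Omega(\iota_C)$, which proves (C2).

If $f\ne0$ is normal to $C$ at $\bar x$, then $\langle\,\cdot-\bar x,f\rangle$ is non-positive on $K_n$, hence negative at the interior point $w$. So $\langle z-\bar x,f\rangle<0$, which is (C1). By Theorem 1, $\iota_C$ is gap-free at every point of $C$. $\square$

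Thus, on a reflexive space, on $\ell_\infty$ and on $L^\infty[0,1]$, a function which is gap-free at some point must have a point of continuity or be weakly inf-locally compact. On every separable non-reflexive space this alternative fails, even for indicator functions of bounded sets.

The proof of Theorem 1 explains how the sets of Theorem 2 escape the alternative. For each partner $\Psi$ whose domain meets the set, either the interiority condition (2) or the compactness condition (5) holds, but which of the two holds depends on $\Psi$.

Both theorems rely on the norm interior of a subset of the bidual. We do not know what form they take in Fréchet spaces.
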